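# A short proof of the cooperation threshold for reinforcement learning in a prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C72, C73, D83

*Keywords:* Q-learning, Stochastic stability, Prisoner's dilemma, Algorithmic collusion

**Abstract.** I give a short, self-contained proof of Dolgopolov's (2024) characterization of when memoryless Q-learners cooperate in a prisoner's dilemma. The proof replaces spanning trees with a count of unreciprocated attempts to cooperate. It also shows that the published threshold is incorrect for some learners with unequal logit temperatures. I derive the correct threshold for all parameters and show that both cooperation and defection survive at the threshold itself.

## 1. Introduction

Two reinforcement learners can come to cooperate in a prisoner's dilemma even if neither can condition on past play. The main theorem of Dolgopolov (2024, Proposition 3) states when this happens as experimentation vanishes. Under the greedy rule the players defect. Under the logit rule the outcome depends on the sign of an explicit expression $\Delta$ in the payoffs, learning rates and temperatures. In this paper, I obtain the characterization by an elementary argument.

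The argument rests on one observation. Unreciprocated cooperation lowers the Q-value of cooperation, so a player has only boundedly many attempts before this value hits its minimum. Each attempt succeeds only if the opponent happens to cooperate as well. A union bound then limits the probability of every route to cooperation at once. Comparing this probability with that of the way back gives the result, with no spanning trees, central states or adjusted costs.

The published statement needs one correction. When the two temperatures differ, $\Delta>0$ does not always imply defection, and Section 6.1 gives a counterexample. I therefore prove the characterization with a threshold $\Delta^*\le\Delta$ that is valid for all parameters. It yields the published claims for the greedy rule, for the logit rule with equal temperatures and arbitrary learning rates, and for the logit rule whenever $\Delta<0$. In the remaining cases it determines exactly when the published prediction holds.

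## 2. Literature

Waltman and Kaymak (2007, 2008) solved the problem for high learning rates. Dolgopolov (2024) removed this restriction by combining the tree characterization of stochastic stability (Freidlin and Wentzell, 1984; Young, 1993) with an extension of the one-shot deviation principle of Newton and Sawa (2015). The model, the states $g^*$ and $g^{**}$, and the path of repeated cooperation between them are taken from Dolgopolov's paper.

Xu and Zhao (2026) extend the greedy result to Bertrand-style games with discounting, and Liu et al. (2026) study learners with memory. Neither covers the logit rule. The ordering of cooperative states in the proof of Lemma 3 adapts earlier ideas. Its first component is the higher of the two experimentation costs, as in Dolgopolov's "getting closer" lemma. The other two compare Q-values as in the order of Xu and Zhao.

The balance equation (2) below is also known. Betz and Le Roux (2016, Proposition 2.1) state it for two states and trace it to Aldous and Fill. The use of passage probabilities in stochastic stability, including conditioning on departure from intermediate states, goes back at least to Ellison (2000). What I add is the counting bound of Lemma 2, the proof built on it, and the corrected threshold.

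Section 3 sets up the model and Section 4 solves it for a general class of rules. Section 5 specializes to Q-learning. Section 6 contains the counterexample and compares the proofs.

## 3. Preliminaries

Two players repeatedly choose to cooperate ($C$) or not ($N$). Write $\pi_{ab}$ for the payoff of $a$ against $b$, and abbreviate
$$S=\pi_{CN}<P=\pi_{NN}<R=\pi_{CC}<T=\pi_{NC}.$$
Throughout, $i$ and $j$ are distinct players. Player $i$ holds a Q-value $c_i\in[S,R]$ for $C$ and a Q-value $n_i\in[P,T]$ for $N$. Payoffs and Q-values lie on a grid with step $\epsilon$, and $K=(T-S)/\epsilon$. A state $g$ lists the four Q-values.

I write $[x,y]$ for the state with $(c_1,c_2)=(x,y)$ and $n_1=n_2=P$, and set
$$g^*=[S,S],\qquad g^{**}=[R,R].$$
A play of $(C,C)$ is called a *match*.

### 3.1. Unperturbed dynamics

An action is *on path* if its Q-value is maximal for the player. In the unperturbed dynamic each player chooses only on-path actions, each with positive probability. The next state is a function of the current state and the actions.

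**Assumption 1** *(Learning).*

(i) *Only the Q-value of the chosen action changes. It moves toward the realized payoff without passing it, by at least one grid step unless it already equals that payoff.*

(ii) *A match changes $c_i$ to $u_i(c_i)$, where $u_i$ is nondecreasing.*

In particular, only a match can raise $c_i$.

### 3.2. Perturbed dynamics

At noise level $\eta>0$ the players choose independently given the state. Player $i$ takes action $a$ with probability $p_i(a\mid g)>0$.

**Assumption 2** *(Experimentation). As $\eta\to0$:*

(i) *The probabilities $p_i(a\mid g)$ converge to those of the unperturbed dynamic.*

(ii) *$-\eta\log p_i(a\mid g)$ converges to a finite cost $\gamma_i^a(c_i,n_i)$, which is positive if $a$ is off path.*

(iii) *The cost of an action is nonincreasing in its own Q-value and nondecreasing in that of the other action.*

These assumptions cover all the rules in Dolgopolov's Proposition 3, as Section 5 verifies. The general framework of that paper is worded somewhat more broadly, but its Lemma 5 also relies on the monotonicity in 1(ii) and 2(iii).

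From any state, $K$ plays each of $(C,N)$, $(N,C)$ and $(N,N)$ lead to $g^*$. The process therefore has a single recurrent class, which I take as the state space, and a unique invariant distribution $\mu_\eta$. The set $SS$ of *stochastically stable* states consists of those $g$ for which $\mu_\eta(g)$ does not tend to zero.

Put $\beta=e^{-1/\eta}$, and let $\kappa=\kappa(\eta)\ge1$ be the least number such that
$$\kappa^{-1}\beta^{\gamma_i^a(c_i,n_i)}\le p_i(a\mid g)\le\kappa\,\beta^{\gamma_i^a(c_i,n_i)}\qquad\text{for all }i,a,g.\tag{1}$$
I write $x\lesssim y$ if $x\le M\kappa^My$ for some constant $M$ and all small $\eta$. Since $\eta\log\kappa\to0$, a bound $x\lesssim\beta^\delta$ with $\delta>0$ implies $x\to0$. For the greedy and logit rules $\kappa\le2$, so $\lesssim$ hides only a constant.

## 4. General results

I state the lemmas and explain them here. Their proofs are in Appendix A.

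### 4.1. Recurrent classes (unperturbed process)

The states in the following two sets are absorbing in the unperturbed dynamic:
$$G_C=\{c_1=c_2=R,\ \ n_1,n_2<R\},\qquad G_N=\{n_1=n_2=P,\ \ c_1,c_2<P\}.$$
Both players cooperate in $G_C$, and both defect in $G_N$.

To see that all other states are transient, one path from each state is enough. On the *settling path*, player $i$ chooses $C$ if and only if $n_i\le c_i$ and $n_i<R$. This is on-path play with ties broken in favor of $C$, except for a tie at $R$.

**Lemma 1.** *On the settling path a match is followed only by matches, and the path reaches $G_C\cup G_N$. Consequently, $\mu_\eta(G_C\cup G_N)\to1$.*

### 4.2. Stochastically stable states (perturbed process)

Let $F=\{c_1=c_2=S\}$. The only state of $G_C\cup G_N$ in $F$ is $g^*$. For $f\in F$ and $g\notin F$, define
$$\begin{aligned}r(f,g)&=\Pr(\text{from } f,\text{ the process reaches } g\text{ before returning to }F),\\ d(g)&=\Pr(\text{from } g,\text{ the process reaches } F\text{ before returning to }g).\end{aligned}$$
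Passages from $g$ to $F$ alternate with passages from $F$ to $g$, so their long-run frequencies are equal:
$$\mu_\eta(g)\,d(g)=\sum_{f\in F}\mu_\eta(f)\,r(f,g).\tag{2}$$
It remains to estimate $d$ and $r$. Both estimates use the observation from the introduction.

**Lemma 2** *(Counting attempts). Start from any state, and let $(x_1,x_2)$ be the values of $(c_1,c_2)$ at which the first match is played. For every grid point $x\in[S,R]$,*
$$\Pr(x_j>S\text{ and }x_i\le x)\lesssim\beta^{\gamma_i^C(x,P)}.$$

Let $q_i(0)=S$ and $q_i(l+1)=u_i(q_i(l))$. Thus $q_i(l)$ is the highest value that $c_i$ can reach from $S$ with $l$ matches. The cost of cooperating at this value is
$$a_i(l)=\gamma_i^C(q_i(l),P).$$
It is nonincreasing in $l$ and vanishes for $l\ge K$. Label the players so that $a_2(0)\le a_1(0)$, and put
$$A=a_2(0)>0,\qquad H=\min_i\gamma_i^N(R,P).$$
These are the costs of the cheapest experiments at $g^*$ and $g^{**}$, respectively.

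**Lemma 3** *(The way down).*

(i) *$d(g)\gtrsim\beta^{a_1(0)}$ for $g\in G_N\setminus\{g^*\}$.*

(ii) *$d(g)\gtrsim\beta^{H}$ for $g\in G_C$, and $d(g^{**})\lesssim\beta^H$.*

On the way up, the first match costs $a_1(0)+A$. By Lemma 2, a later match costs at least the larger of the two players' costs, provided that $c_1$ and $c_2$ both exceed $S$. Alternatively, player 2 may fall back to $c_2=S$ while player 1 keeps her progress, and then a match can cost as little as $A$. Allowing for $m$ such *resets* leads to
$$w_{m,l}=\max\{a_1(m+l),a_2(l)\},\qquad B_m=a_1(0)+(m+1)A+\sum_{l\ge1}w_{m,l},\qquad B=\min_{m\ge0}B_m.\tag{3}$$

**Remark 1.** *The smallest minimizer $m$ in (3) either is zero or satisfies $a_1(m)>A$. In particular, $B=B_0$ if $a_1(1)\le A$.*

**Proof.** If $m\ge1$ and $a_1(m)\le A$, then $w_{m-1,1}\le A$ and $w_{m-1,l+1}\le w_{m,l}$ for all $l\ge1$. Hence $B_{m-1}\le B_m$. □

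**Lemma 4** *(The way up). Let $f\in F$.*

(i) *$r(f,g)\lesssim\beta^{a_1(0)+A}$ for $g\notin F$.*

(ii) *$r(f,g)\lesssim\beta^{B}$ for $g\in G_C$.*

(iii) *$r(g^*,g^{**})\gtrsim\beta^B$.*

The characterization now follows by substitution.

**Proposition 1.** *Let $\Delta^*=B-H$. Then $SS\subseteq\{g^*\}\cup G_C$, and:*

(i) *if $\Delta^*>0$, then $SS=\{g^*\}$;*

(ii) *if $\Delta^*<0$, then $SS\subseteq G_C$;*

(iii) *if $\Delta^*=0$ and $\kappa$ is bounded, then $\mu_\eta(g^*)$ and $\mu_\eta(g^{**})$ both stay bounded away from zero as $\eta\to0$.*

**Proof.** Insert Lemmas 3 and 4 into (2). For $g\in G_N\setminus\{g^*\}$ this gives $\mu_\eta(g)\lesssim\beta^A$. By Lemma 1, therefore, $\mu_\eta(g^*)+\mu_\eta(G_C)\to1$. For the cooperative states it gives
$$\mu_\eta(g^*)\,\beta^{\Delta^*}\lesssim\mu_\eta(g^{**})\le\mu_\eta(G_C)\lesssim\mu_\eta(F)\,\beta^{\Delta^*}.$$
If $\Delta^*>0$, the upper bound forces $\mu_\eta(G_C)\to0$. If $\Delta^*<0$, the lower bound forces $\mu_\eta(g^*)\to0$.

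In case (iii) both bounds hold up to constants. Since $\mu_\eta(F)=\mu_\eta(g^*)+o(1)$, the upper bound keeps $\mu_\eta(g^*)$ away from zero. The lower bound then does the same for $\mu_\eta(g^{**})$. □

## 5. Q-learning in the prisoner's dilemma

A Q-learner with learning rate $\alpha_i\in(0,1]$ who receives payoff $\pi$ replaces the value $Q$ of her chosen action by $(1-\alpha_i)Q+\alpha_i\pi$. The result is rounded to the nearest grid point, with a fixed rule for ties. The model requires strict progress toward the payoff (Dolgopolov, 2024, equation (1)), so a value $Q\ne\pi$ that rounding would leave unchanged moves by one grid step. Both operations preserve monotonicity, and Assumption 1 holds.

Each experimentation rule has parameters $k_1,k_2>0$.

- Under the *greedy* rule, player $i$ randomizes uniformly over both actions with probability $\beta^{k_i}$, and over her on-path actions otherwise. An off-path action costs $k_i$.
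- Under the *logit* rule, she chooses an action with value $Q$ with probability proportional to $e^{Q/(k_i\eta)}$, where $k_i\eta$ is her temperature. An off-path action costs $|c_i-n_i|/k_i$.

In both cases every choice probability lies between $\frac12\beta^{\text{cost}}$ and $\beta^{\text{cost}}$. So Assumption 2 holds and $\kappa\le2$.

For the closed form I assume, as Dolgopolov does, that the grid contains the values
$$q_{i,l}=R-(1-\alpha_i)^l(R-S),\qquad l\ge1,$$
up to the first that is at least $P$. Under the logit rule, then, $a_i(l)=\max\{0,P-q_{i,l}\}/k_i$. The published threshold is¹
$$\Delta=\Big(\frac1{k_1}+\frac1{k_2}\Big)(P-S)+\sum_{l\ge1}\max_i\frac{\max\{0,P-q_{i,l}\}}{k_i}-\min_i\frac{R-P}{k_i}.\tag{4}$$

**Proposition 2.** *Consider Q-learners with any $\alpha_1,\alpha_2\in(0,1]$ and $k_1,k_2>0$.*

(i) *Under the greedy rule, $SS=\{g^*\}$.*

(ii) *Under the logit rule, label the players so that $k_1\le k_2$, and let*
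$$\Delta^*=\frac{P-S}{k_1}+\min_{m\ge0}\left[(m+1)\frac{P-S}{k_2}+\sum_{l\ge1}\max\Big\{0,\frac{P-q_{1,m+l}}{k_1},\frac{P-q_{2,l}}{k_2}\Big\}\right]-\frac{R-P}{k_2}.$$

- *If $\Delta^*>0$, then $SS=\{g^*\}$ and the players defect.*
- *If $\Delta^*<0$, then $g^*\notin SS$ and both players cooperate in every state of $SS$.*
- *If $\Delta^*=0$, then $SS$ contains both $g^*$ and $g^{**}$.*

(iii) *In all cases $\Delta^*\le\Delta$. Equality holds if $(P-q_{1,1})/k_1\le(P-S)/k_2$, and in particular if $k_1=k_2$.*

**Proof.** Under the greedy rule, $B\ge k_1+k_2>\min_ik_i=H$. Under the logit rule, the displayed expression is $B-H$. Proposition 1 gives (i) and (ii). Since $\Delta=B_0-H$, Remark 1 gives (iii). □

¹ The sum in Dolgopolov's equation (4) has its index shifted by one and stops at $z$, the number of matches needed to bring both values to at least $P$. This number is the ceiling of a logarithm but is printed as a floor, which can drop the last positive term. I follow the verbal definition. The counterexample below applies under either reading.

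## 6. Discussion

### 6.1. Unequal temperatures

The two thresholds can have opposite signs. Take the logit rule with
$$(S,P,R,T)=(0,1,20,21),\quad(\alpha_1,\alpha_2)=(\tfrac1{50},1),\quad(k_1,k_2)=(\tfrac1{12},1),\quad\epsilon=10^{-5}.$$
Then $A=1$ and $H=19$, and the remaining quantities are as follows.

| $l$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $q_1(l)$ | 0 | 0.4 | 0.792 | 1.17616 |
| $a_1(l)$ | 12 | 7.2 | 2.496 | 0 |
| $a_2(l)$ | 1 | 0 | 0 | 0 |

Hence $B_0=22.696$, $B_1=16.496$, and $B_m=13+m$ for $m\ge2$. The published criterion gives $\Delta=3.696$ (or $1.2$ with the floor) and predicts defection. In fact $\Delta^*=-4$, and the players cooperate.

The reason is that player 2 experiments far more often than player 1. Even with $c_2=S$, she reciprocates any given attempt by player 1 with probability of order $\beta$. Three consecutive successes suffice, so cooperation arises at a rate of order $\beta^{12+3}$. It then lasts for a time of order $\beta^{-19}$.

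The published proof fails in case 1 of its Lemma 4. At the state $[0.4,0]$, the cheapest transition is an experiment by player 2. This cannot lower $c_2$ any further, and unperturbed play returns to the same state. So $g^*$ is not central in the sense of that paper. Its Corollary 3, which yields $\Delta$ here, needs the same correction.

### 6.2. Comparison with the tree argument

The original proof classifies recurrent classes, develops a theory of central states from the tree theorem, and compares paths by their adjusted costs. Here a single settling path replaces the classification, equation (2) replaces the trees, and a union bound controls all routes to cooperation. Only elementary facts about finite Markov chains are used.

The published cases need only part of the appendix. For the greedy rule, the one-line bound in Lemma 4(i) can replace all of Lemma 4, because $k_1+k_2>H$. For the logit rule with equal temperatures, $m=0$ throughout the proof of Lemma 4, and its final step on resets is not needed.

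## 7. Conclusion

Long-run play is decided by two numbers: the cost $B$ of building up both players' values of cooperation, and the cost $H$ of a single defection from $g^{**}$. Counting unreciprocated attempts identifies $B$. It also reveals a route to cooperation that the published formula omits, in which the player who experiments less keeps her progress while her opponent repeatedly starts over. The count uses the fact that only one action profile can raise the value of cooperation, so games with more actions would need a further idea.

## Appendix A. Remaining proofs

**Proof of Lemma 1.** A match leaves each $n_i$ unchanged and does not lower $c_i$. On the settling path it is therefore repeated forever, and the path reaches $G_C$.

If no match occurs, then $c_i$ never rises. Each play of $C$ by $i$ takes place at $c_i\ge n_i>S$ and lowers $c_i$. So eventually only $(N,N)$ is played, and $n_1=n_2=P$. As neither player chooses $C$ from then on, $c_1,c_2<P$ and the state is in $G_N$.

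Thus all states outside $G_C\cup G_N$ are transient in the unperturbed dynamic. Every limit point of $\mu_\eta$ is invariant for that dynamic, and so gives them no mass. □

**Proof of Lemma 2.** Call a period, up to and including the first match, an *attempt* if $j$ plays $C$ while $c_j>S$. Every attempt before the match lowers $c_j$, and nothing before the match raises it. So there are at most $K$ attempts.

Consider an attempt made while $c_i\le x$. Conditional on the past and on $j$'s action, player $i$ chooses $C$ with probability at most $\kappa\beta^{\gamma_i^C(x,P)}$, by independence, (1) and Assumption 2(iii). The event in the lemma requires this to happen in some attempt. Its probability is therefore at most $K\kappa\beta^{\gamma_i^C(x,P)}$. □

**Proof of Lemma 3.** If initially $c_1,c_2<P$, these inequalities persist until the first match. Apply Lemma 2 with $x=P-\epsilon$ to each player. Since $\gamma_i^C(P-\epsilon,P)>0$, the probability that this match is played outside $F$ tends to zero. Hence:

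(∗) *From any state with $c_1,c_2<P$, the process reaches $F$ without a match with probability tending to one.*

(i) At $g\in G_N\setminus\{g^*\}$, some player $i$ has $c_i>S$. She alone plays $C$ with probability $\gtrsim\beta^{a_i(0)}\ge\beta^{a_1(0)}$. This lowers $c_i$, so a return to $g$ requires a match. Now apply (∗).

(ii) For $g\in G_C$, let $b_i(g)=\gamma_i^N(R,n_i(g))$. Define the *rank* of $g$ as the lexicographically larger of the two triples
$$\big(b_j(g),\,-n_j(g),\,n_i(g)\big),\qquad(i,j)\in\{(1,2),(2,1)\}.$$
Choose $(i,j)$ attaining the rank. Then $b_i(g)\le b_j(g)$, and so $b_i(g)\le H$ by Assumption 2(iii).

The *move* from $g$ consists of $i$ alone playing $N$, followed by the settling path up to its first state $g'\in G_C\cup G_N$. I claim that if $g'\in G_C$, then $g'$ has a higher rank than $g$. There are two cases.

1. Player $j$ never plays $N$ during the move. Then $n_j$ and $b_j$ are unchanged. Every play of $N$ by $i$ earns $T$, so $n_i(g')>n_i(g)$.

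2. Player $j$ plays $N$. The first time she does so, $c_j<n_j(g)$, and by Lemma 1 no match has occurred yet. A match must occur later, since $c_j(g')=R$. Until then $c_j$ cannot rise, so at the first match $n_j\le c_j<n_j(g)$. Only matches follow. Therefore $n_j(g')<n_j(g)$ and $b_j(g')\ge b_j(g)$.

In both cases the triple for $(i,j)$ increases, which proves the claim. Successive moves thus lead from $g$ to $G_N$, in a bounded number of moves and without revisiting $g$.

The move from $g$ has probability $\gtrsim\beta^{b_i(g)}\ge\beta^H$. The probability of leaving $g$ in a given period is $\lesssim\beta^{b_i(g)}+\beta^{b_j(g)}\lesssim\beta^{b_i(g)}$. So when the process leaves a state of $G_C$, it makes the move from that state with probability $\gtrsim1$. Use the unconditional bound for the first move, the conditional bound for the later moves, and then (∗). This gives $d(g)\gtrsim\beta^H$.

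Finally, $d(g^{**})$ is at most the probability of leaving $g^{**}$ in one period, which is $\lesssim\beta^H$. □

**Proof of Lemma 4.** (i) The process stays in $F$ unless the first play is a match, which has probability $\lesssim\beta^{a_1(0)+A}$.

(ii) Number the matches $t=0,1,\dots$, and let $(x_1^t,x_2^t)$ be the values of $(c_1,c_2)$ at which match $t$ is played. Suppose that the process reaches $g\in G_C$ before returning to $F$, after exactly $\tau$ matches. Let $m$ be the largest $t<\tau$ such that $x_2^t=S$ and $a_1(t)\ge A$. The index $t=0$ qualifies, and $m<K$.

Only matches raise $c_i$, and $u_i$ is nondecreasing. So after $t$ matches $c_1\le q_1(t)$, and after $m+l$ matches, with $l\ge1$, $c_2\le q_2(l)$. Both values equal $R$ at $g$, so $w_{m,\tau-m}=0$. Hence $m+l<\tau$ whenever $w_{m,l}>0$.

Consider the matches with $1\le t\le m$ and those with $t=m+l$, where $l\ge1$ and $w_{m,l}>0$. None is played in $F$, so each falls under a row of the table below. The restriction in the last row comes from the maximality of $m$.

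| Match | Values at the match | Bound from Lemma 2 |
|---|---|---|
| $1\le t\le m$ | $x_2^t=S<x_1^t$ | $\beta^A$ |
| $1\le t\le m$ | $x_2^t>S$ and $x_1^t\le q_1(t)$ | $\beta^{a_1(t)}\le\beta^A$ |
| $t=m+l$ | $S<x_1^t\le q_1(t)$ and $S<x_2^t\le q_2(l)$ | $\min\{\beta^{a_1(t)},\beta^{a_2(l)}\}=\beta^{w_{m,l}}$ |
| $t=m+l$ | $x_1^t=S<x_2^t$ | $\beta^{a_1(0)}\le\beta^{w_{m,l}}$ |
| $t=m+l$, only if $a_1(t)<A$ | $x_2^t=S<x_1^t$ | $\beta^{A}\le\beta^{w_{m,l}}$ |

For each fixed value of $m$, the table confines $(x_1^t,x_2^t)$ to a fixed set. Lemma 2 holds from every starting state, so the bounds multiply by the strong Markov property, applied just after each match. Together with the bound in (i) for match $0$, the product is $\lesssim\beta^{B_m}\le\beta^B$. Summing over $m<K$ proves (ii).

(iii) Let $m$ be the smallest minimizer in (3). Consider the route
$$g^*\to[q_1(1),q_2(1)]\to\cdots\to[q_1(m+1),q_2(1)]\to[q_1(m+2),q_2(2)]\to\cdots\to g^{**}.$$
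It consists of one match, $m$ resets, and at most $K$ further matches. The first match has probability $\gtrsim\beta^{a_1(0)+A}$. I show that each reset has probability $\gtrsim\beta^A$ and that the $l$-th further match has probability $\gtrsim\beta^{w_{m,l}}$. The events used keep $c_1>S$ and so avoid $F$. Multiplying the bounds then proves (iii).

*Further matches.* The profile $(N,N)$ leaves the state $[q_1(m+l),q_2(l)]$ unchanged. If $p_1,p_2$ are the players' probabilities of $C$ there, the first other profile is a match with probability at least
$$\frac{p_1p_2}{p_1+p_2}\ge\tfrac12\min\{p_1,p_2\}\gtrsim\beta^{w_{m,l}}.$$

*Resets.* Start in period $0$ at $[q_1(t),q_2(1)]$, where $1\le t\le m$. By Remark 1, $a:=a_1(t)>A$. As long as player 1 has played only $N$, we have $c_1=q_1(t)$ and $n_2=P$. During this time player 1 chooses $C$ with probability at most $\kappa\beta^a$ per period, and player 2 does so with probability at least $\beta^A/\kappa$.

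Let $L=\lfloor\beta^{-a}/(8\kappa)\rfloor$. For $L<s\le2L$, let $E_s$ be the event that player 1 has played only $N$ before period $s$ and the state in period $s$ is $[q_1(t),S]$. Since $K$ plays of $(N,N)$ restore $n_1=P$, the event $E_s$ can fail in only three ways.

1. Player 1 plays $C$ before period $s$. This has probability at most $2L\kappa\beta^a\le\frac14$.
2. She does not, and player 2 plays $C$ fewer than $K$ times in the first $L-K$ periods. This has vanishing probability, because $L\beta^A/\kappa\to\infty$.
3. Neither of these happens, so that $c_2=S$ from period $L-K$ to period $s$, but player 2 plays $C$ in one of the $K$ periods before $s$. This has probability at most $K\kappa\beta^A$, which also vanishes.

Thus $\Pr(E_s)\ge\frac12$ for all these $s$ once $\eta$ is small. Given $E_s$, a match occurs in period $s$ with probability at least $\beta^{a+A}/\kappa^2$, and it leads to $[q_1(t+1),q_2(1)]$. These outcomes are disjoint for different $s$, since $s$ is then the first period in which player 1 cooperates. Their total probability is at least $L\beta^{a+A}/(2\kappa^2)\gtrsim\beta^A$. □
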